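# Lexicographically Fair Learning Without Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diana, Gill, Globus-Harris, Kearns, Roth and Sharifi-Malvajerdi showed that approximately lexicographically fair models can be learned efficiently for convex regression, and oracle-efficiently for classification. Their proof solves a sequence of Lagrangian games by no-regret dynamics. We give a short, self-contained proof with no duality, regret bounds or sampling. One argument reduces the problem to a single level of the lexicographic order, and in each setting that level is solved by tracking one squared Euclidean norm. The algorithms are deterministic. The dependence on the accuracy $\alpha$ improves from $\alpha^{-4}$ to $\alpha^{-2}$ for regression, and from $\alpha^{-8}$ to $\alpha^{-2}$ for classification, where the number of oracle calls no longer depends on the sample size.

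## 1 Introduction

A model that serves several groups has one error rate for each of them. Minimax fairness ranks models by the largest of these rates, and ignores how the remaining groups fare. Lexicographic fairness, or *lexifairness*, breaks ties by the second largest rate, then by the third, and so on.

Diana et al. [8] defined an approximate form of this requirement, with a depth $\ell$ and an accuracy $\alpha$. Their main theorem says that it can be met efficiently. It appears informally as their Theorem 2, and formally as Theorem 4 (regression) and Theorem 5 (classification). We use the numbering of the arXiv version.

Their proof attaches a multiplier to every set of at most $\ell$ groups and bounds the norm of the multipliers. It computes an approximate equilibrium of the resulting game, then converts the equilibrium into a nearly feasible model. Classification also needs Sauer's Lemma, the regret bound for Follow the Perturbed Leader, and concentration bounds for two layers of sampling. In this paper we remove all of these steps.

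### 1.1 Our Contributions

We prove the main theorem of [8] in both settings, for the same definition and with no added hypotheses, using different algorithms. Consider $K$ groups, $n$ data points, smallest group size $n_{\min}$, losses in $[0,M]$ and $0<\alpha\le M$. The costs compare as follows, where $G$ bounds the gradients and $D$ bounds the diameter of the parameter set.

| | Diana et al. [8] | This paper |
|---|---|---|
| Regression: projected gradient steps | $O(\ell^5(GD+M)^2M^2/\alpha^4)$ | $O(\ell+\ell^5G^2D^2/\alpha^2)$ |
| Classification: oracle calls | $\tilde O(\ell^5K^2n^3/(n_{\min}^2\alpha^8))$, randomized | $O(\ell^4K/\alpha^2)$, deterministic |

The proof has three short parts. An outer loop keeps one threshold per level and lets the constraints loosen slightly in each round, so that every subproblem is feasible (Section 3). For regression, we solve a subproblem by descending on a violated constraint if there is one, and on the objective otherwise (Section 4). For classification, we weight each group by its accumulated excess over a target loss (Section 5). The analysis uses convexity, the Cauchy–Schwarz inequality, and the fact that projection onto a convex set does not increase distances.

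We also observe that the definition in [8] permits negative slack, and that every approximately minimax model then satisfies it (Claim 1). Our theorems do not use this shortcut: they hold with nonnegative slack. They also give the two threshold inequalities with which the proofs in [8] conclude.

The generalization theorem of [8] applies to any model that meets the definition, so it covers our outputs. We do not reprove it.

### 1.2 Related Work

Minimizing the sum of the $j$ largest losses for $j=1,2,\dots$ in turn is the method of Ogryczak and Śliwiński [14]. It is also the outer structure of [8], and we keep it. Henzinger et al. [12] study a stronger approximation notion in which the slack does not depend on the model. Hartman et al. [11] analyze the loop for solvers that approximate the objective but return feasible points. Our loosening and reset rules are designed for solvers that may also violate the constraints.

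Two other routes give related results. García-Soriano and Bonchi [9] and Hartman et al. [10] compute exactly leximin distributions from a weighted optimization oracle. This gives a qualitative form of the classification theorem, even with no error, but it goes through exponentially large linear programs and the ellipsoid method. Abernethy, Schapire and Syed [1] show that a near minimizer of one exponential loss is approximately lexicographically optimal. Their optimization tolerance is exponentially small in $1/\alpha$, so the standard subgradient bound does not give a polynomial number of steps.

The ideas behind our two solvers are known, and we prove the versions we need. The regression solver is Polyak's switching subgradient method [15]. The classification solver adapts the response-based form of Blackwell approachability [7] due to Bernstein and Shimkin [6], whose target points and squared-norm estimate we borrow. Its weights are virtual queues in the sense of Neely [13]. For related methods that optimize a function of an average vector through linear subproblems, see Agrawal and Devanur [2], Alabi, Immorlica and Kalai [3], Asgari and Neely [5], and AmaniHamedani and Walton [4].

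## 2 Model and Definitions

Fix a data set covered by nonempty groups $G_1,\dots,G_K$, which may overlap. A model $h\in\mathcal H$ has loss $L_z(h)\in[0,M]$ on the data point $z$. Let $L_k(h)$ be its average loss on $G_k$, and let $L(h)=(L_1(h),\dots,L_K(h))$. For $x\in\mathbb R^K$, put

$$
s_j(x)=\max_{I\subseteq[K],\,|I|=j}\ \sum_{k\in I}x_k,
\qquad S_j(h)=s_j(L(h)).
$$

Thus $S_j(h)$ is the total loss of the $j$ worst-off groups. Norms are Euclidean, and inequalities between vectors are coordinatewise. Throughout, $1\le\ell\le K$ and $\alpha>0$. The algorithms of [8] also need $\alpha>0$, since their parameters divide by it.

**Definition 1 (Convex Lexifairness [8, Definition 4]).** Given slack functions $\epsilon_1,\dots,\epsilon_\ell:\mathcal H\to\mathbb R$, let $\mathcal F_0=\mathcal H$ and

$$
m_j=\min_{g\in\mathcal F_{j-1}}S_j(g),\qquad
\mathcal F_j=\{g\in\mathcal F_{j-1}:S_j(g)\le m_j+\epsilon_j(g)\}.
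$$

A model $h$ is *$(\ell,\alpha)$-convex lexifair* if, for some slack functions bounded above by $\alpha$,

$$
S_j(h)\le m_j+\epsilon_j(h)+\alpha\qquad\text{for all }j\le\ell .
$$

In particular, it suffices to find such slack functions with $h\in\mathcal F_\ell$.

We assume that $L(\mathcal H)$ is compact, as it is in both of our settings. Every set $\mathcal F_j$ that we construct is the union of a finite set and a set defined by closed conditions on $L(g)$. The minima are therefore attained.

### 2.1 The Sign of the Slack

Definition 1 places no lower bound on the slack. This makes it weaker than it appears.

**Claim 1.** *If $S_1(h)\le m_1+\alpha$, then $h$ is $(\ell,\alpha)$-convex lexifair for every $\ell$.*

*Proof.* Take $\epsilon_1(h)=\alpha$, $\epsilon_1(g)=-\alpha$ for $g\ne h$, and $\epsilon_j=0$ for $j\ge2$. Then $\mathcal F_1=\dots=\mathcal F_\ell=\{h\}$. ∎

So the first round of our algorithm already meets the definition as written. Negative slack, however, discards models that are exactly optimal. For instance, when $S_1$ is constant on $\mathcal H$, Claim 1 certifies every model, whereas nonnegative slack forces $S_2(h)$ to be nearly minimal. From now on we use only slack in $[0,\alpha]$.

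## 3 Finding Lexifair Models

Our goal is the following result, which Theorems 3 and 4 make precise.

**Theorem 1 (Informal).** *For a convex, compact model class and a convex loss, an $(\ell,\alpha)$-convex lexifair model can be computed efficiently and deterministically, given either gradients and projections or an oracle for weighted loss minimization.*

We first isolate the task to be solved at one level.

**Definition 2 ($\delta$-Solution).** A *level-$j$ problem* is given by budgets $b_1,\dots,b_{j-1}$. A model $g$ is *feasible* if $S_r(g)\le b_r$ for all $r<j$, and we require that some feasible model exists. A model $h$ is a *$\delta$-solution* if

$$
S_r(h)\le b_r+\delta\ \text{ for all }r<j,
\qquad
S_j(h)\le S_j(g)+\delta\ \text{ for all feasible }g .
$$

Algorithm 1 solves one such problem per level, and records the value it achieves as a threshold $\eta_j$. The allowance above each threshold grows by $\delta$ per round, which absorbs the solver's error. This extra room may reveal a model that is much better at an earlier level. In that case we lower the threshold of that level.

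> **Algorithm 1: LexiFair**
>
> **Input:** $\ell$ and $\alpha$. Set $\delta=\alpha/(2\ell+2)$.
>
> For $j=1,\dots,\ell$:
>
> 1. Let $h_j$ be a $\delta$-solution of the level-$j$ problem with budgets $b_r=\eta_r+(j-1)\delta$, $r<j$.
> 2. Set $\eta_j\leftarrow S_j(h_j)$.
> 3. For each $r<j$ with $S_r(h_j)<\eta_r-\alpha/2$, *reset* $\eta_r\leftarrow S_r(h_j)$.
>
> **Output:** $h=h_\ell$.

**Theorem 2.** *Every problem posed by Algorithm 1 has a feasible model. The output $h$ and the final thresholds satisfy the following.*

*(a) There are slack functions with values in $[0,\alpha]$ for which $h\in\mathcal F_\ell$. In particular, $h$ is $(\ell,\alpha)$-convex lexifair.*

*(b) For each $j\le\ell$, we have $S_j(h)\le\eta_j+\alpha$ and $\eta_j\le\mathrm{OPT}_j+\alpha$, where*

$$
\mathrm{OPT}_j=\inf\{S_j(g): g\in\mathcal H,\ S_r(g)\le\eta_r\text{ for all }r<j\}.
$$

The proof, in Appendix A, cuts each $\mathcal F_j$ at the threshold $\eta_j$ and gives the iterate $h_k$ an extra allowance of $k\delta$. It also shows that every level is optimized, whether or not resets occur: $S_j(h)\le S_j(g)+\alpha/2$ for each $g$ in the nonempty feasible set of round $j$.

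**Remark.** Part (b) is the pair of inequalities derived in [8], where the slack is then taken to be the constant $\eta_j-\mathrm{OPT}_j$. That step presumes that the programs defining $\mathrm{OPT}_j$ are feasible, which fails if an earlier threshold falls below its optimum. Under the same presumption, (b) gives constant slack for our output too. Part (a) needs no such presumption. Its slack depends on the model, as Definition 1 allows.

It remains to compute $\delta$-solutions.

## 4 Finding Lexifair Regression Models

Here we identify models with parameters $\theta\in\Theta\subseteq\mathbb R^d$. The solver works on one of the functions $S_1,\dots,S_j$ at a time. As in [8], a step sorts the group losses, computes one gradient of a weighted loss, and projects onto $\Theta$. Subgradients may replace gradients throughout.

> **Algorithm 2: Regression solver for level $j$**
>
> **Input:** budgets $b_1,\dots,b_{j-1}$ and $\delta$. Set $T=\lfloor(jGD/\delta)^2\rfloor+1$ and $\gamma=\delta/(jG)^2$. Pick any $\theta^1\in\Theta$.
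>
> For $t=1,\dots,T$:
>
> 1. Let $r_t$ be any $r<j$ with $S_r(\theta^t)>b_r+\delta$. If there is none, let $r_t=j$.
> 2. Let $I_t$ consist of $r_t$ groups with the largest losses at $\theta^t$, and let $v^t=\sum_{k\in I_t}\nabla L_k(\theta^t)$.
> 3. Set $\theta^{t+1}=\mathrm{Proj}_\Theta(\theta^t-\gamma v^t)$.
>
> **Output:** among the iterates $\theta^t$ with $r_t=j$, one that minimizes $S_j$.

**Theorem 3 (Regression).** *Let $\Theta$ be convex and compact with diameter at most $D$. Let each $L_z:\Theta\to[0,M]$ be convex with $\|\nabla L_z\|\le G$, where $G>0$. Then Algorithm 2 returns a $\delta$-solution. With this solver, Algorithm 1 returns an $(\ell,\alpha)$-convex lexifair model, with both guarantees of Theorem 2, after $O(\ell+\ell^5G^2D^2/\alpha^2)$ projected gradient steps.*

The reason is that, for any feasible model, the iterates move closer to it until one of them is nearly feasible and nearly as good. The details are in Appendix B.

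## 5 Finding Lexifair Classification Models

Now let $\mathcal H$ be the set of distributions over a class $\mathcal C$ of binary classifiers, with expected zero-one loss. Then $M=1$, the map $L$ is linear, and $L(\mathcal H)$ is a polytope. As in [8], we have a cost-sensitive classification oracle for $\mathcal C$.

For $w\in\mathbb R^K_{\ge0}$, one oracle call minimizes $\langle w,L(f)\rangle$ over $\mathcal C$: charge $\sum_{k:z\in G_k}w_k/|G_k|$ for misclassifying $z$. By linearity, the answer is also a minimizer over $\mathcal H$.

Each call therefore identifies a halfspace that contains every achievable loss vector. We take the best vector in that halfspace that meets the budgets as a target, and add weight to the groups whose losses exceed it.

> **Algorithm 3: Oracle solver for level $j$**
>
> **Input:** budgets $b_1,\dots,b_{j-1}$ and $\delta$. Set $T=\lceil jKM^2/\delta^2\rceil$ and $w^1=0\in\mathbb R^K$.
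>
> For $t=1,\dots,T$:
>
> 1. Call the oracle for a model $f^t$ minimizing $\langle w^t,L(f)\rangle$. Let $x^t=L(f^t)$.
> 2. Let $y^t$ minimize $s_j(y)$ over $y\in[0,M]^K$, subject to $\langle w^t,y\rangle\ge\langle w^t,x^t\rangle$ and $s_r(y)\le b_r$ for all $r<j$.
> 3. Set $w^{t+1}=\max(w^t+x^t-y^t,\,0)$, coordinatewise.
>
> **Output:** the average $\bar f=\frac1T\sum_{t=1}^Tf^t$, which for classifiers is the uniform mixture.

Step 2 is a linear program with $K$ variables and $O(K)$ constraints. To see this, label the groups so that $w^t_1\ge\dots\ge w^t_K$. Sorting $y$ into decreasing order preserves every $s_r(y)$ and cannot decrease $\langle w^t,y\rangle$. We may thus require $y_1\ge\dots\ge y_K$, and then $s_r(y)=y_1+\dots+y_r$.

**Theorem 4 (Classification).** *For any class $\mathcal C$ of binary classifiers, Algorithm 3 returns a $\delta$-solution. With this solver, Algorithm 1 deterministically returns an $(\ell,\alpha)$-convex lexifair distribution over $\mathcal C$, with both guarantees of Theorem 2. It makes $O(\ell+\ell^4K/\alpha^2)$ oracle calls, each followed by one linear program in $K$ variables.*

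The proof, in Appendix C, shows that $\|w^t\|$ grows only like $\sqrt t$, so the average loss exceeds the average target by little. It uses only the convexity of $\mathcal H$ and of the losses. It therefore gives the oracle form of Theorem 1 in general, with $O(\ell+\ell^4KM^2/\alpha^2)$ calls, all with nonnegative weights.

## A Proofs from Section 3

*Proof of Theorem 2.* By Definition 2 and the rules for setting thresholds, at the end of round $j$ we have

$$
\eta_r-\alpha/2\ \le\ S_r(h_j)\ \le\ \eta_r+j\delta\qquad\text{for all }r\le j. \tag{1}
$$

Hence $h_j$ is feasible in round $j+1$. Round 1 has no constraints, so every round has a feasible model. From here on, $\eta_r$ denotes the final value of the threshold.

**Part (b).** Thresholds never increase. So, by (1) for round $\ell$, every $g$ that is feasible in round $j$ satisfies

$$
S_j(h)-\ell\delta\ \le\ \eta_j\ \le\ S_j(h_j)\ \le\ S_j(g)+\delta .
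$$

Every model in the infimum defining $\mathrm{OPT}_j$ is feasible in round $j$, again because thresholds never increase. Since $(\ell+1)\delta=\alpha/2$, part (b) follows.

**Part (a).** Let $q$ be the lowest level that is ever reset, or $q=\ell+1$ if there is none. For $r<q$, the threshold $\eta_r$ equals $S_r(h_r)$ from round $r$ onward.

Let $\kappa(g)$ be the largest $k\in\{1,\dots,q-1\}\cup\{\ell\}$ with $g=h_k$, or $0$ if there is no such $k$. For $0\le j<q$, define

$$
A_j=\{g\in\mathcal H:S_r(g)\le\eta_r+\kappa(g)\delta\text{ for all }r\le j\}.
$$

Then $A_0=\mathcal H$, and (1) shows that $h,h_j\in A_j$ for $1\le j<q$. For $1\le j\le\min(q,\ell)$, a model $g\in A_{j-1}$ with $\kappa(g)<j$ is feasible in round $j$. Thus

$$
g\in A_{j-1},\ \ \kappa(g)<j\quad\Longrightarrow\quad S_j(g)\ge S_j(h_j)-\delta. \tag{2}
$$

*Levels $j<q$.* Suppose inductively that $\mathcal F_{j-1}=A_{j-1}$. Every $g$ in this set has $S_j(g)\ge\eta_j-\alpha/2$. This follows from (2) if $\kappa(g)<j$, and from (1) for round $\kappa(g)$ otherwise. The set also contains $h_j$, and $S_j(h_j)=\eta_j$. Hence $0\le\eta_j-m_j\le\alpha/2$, so the slack

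$$
\epsilon_j(g)=\eta_j-m_j+\kappa(g)\delta
$$

lies in $[0,\alpha]$. It gives $\mathcal F_j=A_j$, which contains $h$. If $q=\ell+1$, we are done.

*Levels $j\ge q$.* Since level $q$ was reset, (1) gives

$$
S_q(h)\le\eta_q+\ell\delta<S_q(h_q)-\alpha/2+\ell\delta=S_q(h_q)-\delta .
$$

Every $g\ne h$ has $\kappa(g)<q$. By (2), $h$ is therefore the unique minimizer of $S_q$ on $\mathcal F_{q-1}=A_{q-1}$. Taking $\epsilon_q=\dots=\epsilon_\ell=0$ gives $\mathcal F_q=\dots=\mathcal F_\ell=\{h\}$. ∎

## B Proofs from Section 4

*Proof of Theorem 3.* Fix a feasible $g\in\Theta$, and let $\Delta_t=S_{r_t}(\theta^t)-S_{r_t}(g)$. By convexity and the choice of $I_t$,

$$
\langle v^t,\theta^t-g\rangle\ \ge\ \sum_{k\in I_t}\big(L_k(\theta^t)-L_k(g)\big)\ \ge\ \Delta_t .
$$

We have $\|v^t\|\le jG$, so $\gamma^2\|v^t\|^2\le\gamma\delta$. Since projection does not increase the distance to $g$,

$$
\|\theta^{t+1}-g\|^2\le\|\theta^t-g\|^2-2\gamma\Delta_t+\gamma\delta .
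$$

If $\Delta_t>\delta$ held for all $t\le T$, the squared distance would fall by more than $T\gamma\delta>D^2$, which is impossible. So $\Delta_t\le\delta$ for some $t$.

For this $t$ we must have $r_t=j$, because $r_t<j$ would mean $S_{r_t}(\theta^t)>b_{r_t}+\delta\ge S_{r_t}(g)+\delta$. Thus the output $\hat\theta$ exists, and $S_j(\hat\theta)\le S_j(\theta^t)\le S_j(g)+\delta$. By Step 1, it also satisfies $S_r(\hat\theta)\le b_r+\delta$ for all $r<j$. As $g$ was an arbitrary feasible model, $\hat\theta$ is a $\delta$-solution.

Theorem 2 now applies. Summing $T$ over $j\le\ell$ with $\delta=\alpha/(2\ell+2)$ gives the number of steps. ∎

## C Proofs from Section 5

*Proof of Theorem 4.* Let $g$ be any feasible model. The oracle guarantees $\langle w^t,L(g)\rangle\ge\langle w^t,x^t\rangle$, so $L(g)$ satisfies the constraints of Step 2. Hence $y^t$ exists, and

$$
s_j(y^t)\le S_j(g),\qquad s_r(y^t)\le b_r\ \text{ for all }r<j. \tag{3}
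$$

Step 2 also ensures that $\langle w^t,x^t-y^t\rangle\le0$. Therefore

$$
\|w^{t+1}\|^2\le\|w^t+x^t-y^t\|^2\le\|w^t\|^2+KM^2,
$$

and so $\|w^{T+1}\|\le M\sqrt{KT}$.

Step 3 gives $x^t\le y^t+w^{t+1}-w^t$. Averaging over $t$ and using the convexity of the losses,

$$
L(\bar f)\ \le\ \frac1T\sum_{t=1}^Tx^t\ \le\ \frac1T\sum_{t=1}^Ty^t+\frac{w^{T+1}}T .
$$

For $r\le j$, sum this over the $r$ largest coordinates of $L(\bar f)$. By the Cauchy–Schwarz inequality,

$$
S_r(\bar f)\ \le\ \max_t s_r(y^t)+\frac{\sqrt r\,\|w^{T+1}\|}{T}\ \le\ \max_t s_r(y^t)+M\sqrt{\frac{jK}{T}}\ \le\ \max_t s_r(y^t)+\delta .
$$

Together with (3), this says that $\bar f$ is a $\delta$-solution. Theorem 2 now applies, and summing $T$ over $j\le\ell$ gives the number of oracle calls. ∎

**Remark (bit lengths).** Like [8], we have described the algorithms in real arithmetic. For zero-one loss and rational $\alpha$, a small change keeps all numbers short. Round each coordinate of $y^t$ up to a multiple of $1/N$, where $N=\lceil2j/\delta\rceil$, and run $4T$ steps. The rounded target stays in $[0,1]^K$, and it stays in the halfspace because $w^t\ge0$. Rounding adds at most $\delta/2$ in (3), and the longer run reduces the other error to $\delta/2$.

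Each $w^t_k$ is then a multiple of $1/(N|G_k|)$ of size at most $4T$, and each threshold is a sum of group errors of a uniform mixture of polynomially many classifiers. All oracle inputs and linear programs therefore have polynomial bit length.
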